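# Exact Regret of Corrupted Heavy-Tailed Bandits, with Known or Unknown Corruption Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits whose rewards have variance at most $\sigma^2$ and are replaced, with probability $\varepsilon<1/2$, by arbitrary outliers. Basu, Maillard and Mathieu obtained logarithmic regret in this setting for a known $\varepsilon<1/5$ and sufficiently large gaps. A sharp constant was later found for Gaussian rewards, for a known $\varepsilon$ and the worst outliers.

We propose an index policy, MarginUCB, that pulls an arm only logarithmically often once its gap exceeds $2\sigma\sqrt{\varepsilon/(1-2\varepsilon)}$. No policy can guarantee this with a smaller threshold. We determine the optimal constant in front of $\log n$ for every choice of reward and outlier laws, and show that MarginUCB attains it. We also give a closed-form finite-time bound whose leading constant is within a factor $2.08$ of the optimal worst-case constant. Finally, the same threshold is achieved with no knowledge of $\varepsilon$, again with a matching lower bound.

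## 1 Introduction

In a stochastic bandit, a learner repeatedly chooses one of $k$ arms and tries to play the arm of largest mean as often as possible. The classical theory gives the exact price of learning, provided that the law of the observations determines the mean. Corruption removes this property.

**A motivating example.** A bee-keeper counts the mites killed by a treatment, and one count in ten is recorded wrongly. She observes $91$, $100$ and $109$ with frequencies $0.1$, $0.8$ and $0.1$. If the low counts are the errors, the true mean is $101$. If the high counts are the errors, it is $99$. The true variance is $8$ in both cases, and no amount of data decides between them. An optimal learner must therefore reason about all the explanations of what it sees.

**The setting.** We work in the model of *bandits corrupted by Nature* of Basu, Maillard and Mathieu (2022), hereafter BMM. Arm $i$ produces observations from $(1-\varepsilon)P_i+\varepsilon H_i$, where $P_i$ has bounded variance and $H_i$ is arbitrary. Regret is measured with the means of the $P_i$. The main result of BMM, their Theorem 3, bounds the number of suboptimal pulls of the algorithm HuberUCB. They leave open the sharp information constant, the large-gap regime, adaptation to an unknown $\varepsilon$, and a worst-case analysis.

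**Contributions.** We address three questions.

> 1. Which arms can a policy be required to discard, and at what cost?
> 2. Does one policy pay exactly this cost in every environment?
> 3. Must the policy know $\varepsilon$?

*1. The exact cost of corruption.* The usual notion of a uniformly good policy cannot be satisfied here. We replace it by a requirement with the smallest feasible gap threshold (Lemma 1) and prove an instance-dependent lower bound (Theorem 1). The bound is governed by the most pessimistic explanations of the competing arms.

*2. A policy that attains it.* MarginUCB matches this lower bound in every environment, for finite-variance and for Gaussian inliers (Theorem 2, the main result). For known $\varepsilon$, Theorem 3 gives an explicit bound at every horizon, of the right order jointly in the gap, $\sigma$ and $\varepsilon$.

*3. Adaptation.* Both bounds remain valid when each arm has its own unknown level in $[0,1/2)$. The threshold is unchanged, and the worst-case regret has the optimal linear term up to a factor $1-1/k$ (Section 6).

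All proofs are in the Appendix.

## 2 Related Work

| Work | Inliers | Level $\varepsilon$ | Gap threshold | Constant of $\log n$ |
|---|---|---|---|---|
| BMM | finite variance | known, $<1/5$ | at least $11\sigma\sqrt\varepsilon$ (smaller under symmetry) | not matched |
| Agrawal et al. (2024) | Gaussian | known, $<1/2$ | sharp | sharp for the worst outliers |
| This paper | finite variance, or Gaussian | known or unknown, $<1/2$ | sharp | sharp in each environment |

*Corrupted bandits.* The closest work is the CRIMED algorithm of Agrawal et al. (2024), which we compare with in Section 5.2. Wu et al. (2023) obtain gap-free rates for contaminated heavy-tailed rewards. That contamination leaves a parameter only partially identified is classical (Horowitz and Manski, 1995). Altschuler et al. (2019) use this viewpoint, with gaps reduced by the unavoidable bias, for best-arm identification.

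*Optimal bandit policies.* Burnetas and Katehakis (1996) give the general lower bound without corruption. It is attained by KL-based policies (Cappé et al., 2013), including for heavy tails (Agrawal et al., 2021) and for very general classes (Panda and Agrawal, 2026; Ramdas, 2026). In all these results the mean is a function of the observed law. Merlis and Mannor (2021) showed that tolerating small gaps moves the threshold inside the KL lower bound. A similar shift appears here, by an amount that depends on the ambiguity of the other arms.

*Robust estimation and testing.* Without contamination, Nishiyama (2020, 2022) found the least Hellinger and total variation distances under mean and variance constraints. The second result already yields the value $2\sigma\sqrt{\varepsilon/(1-2\varepsilon)}$ for a known level. Van Parys and Zwart (2026) give the optimal estimation exponent under bounded variance, and Lemma 2 extends that closed form to $\varepsilon>0$. Jain et al. (2022) adapt estimators to an unknown level, at the cost of a constant factor in the error, by intersecting the regions obtained for different levels. Our condition (C) is in that spirit.

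Our confidence sets use known tools: clipped tests (Huber, 1965; Wang and Ramdas, 2023; Saha and Ramdas, 2026), duality with mixture martingales (Agrawal et al., 2021), and tests on refining partitions (Tusnády, 1977).

## 3 Problem formulation

**Notation.** Let $\mathcal P$ be the set of laws on $\mathbb R$, and let $m(P)$ denote the mean of $P$. For a known $\sigma>0$, let $\mathcal V$ be the laws of variance at most $\sigma^2$, and $\mathcal G$ the Gaussian laws of variance $\sigma^2$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $D_{1/2}(Q,Q')=-2\log\int\sqrt{dQ\,dQ'}$.

**Models.** The learner is given three objects:

- a nonempty, weakly closed, translation-invariant class $\mathcal L\subset\mathcal V$ of inlier laws;
- a set $\mathcal E\subset[0,1/2)$ of possible levels, containing a positive number;
- a continuous *margin* $b:\mathcal E\to[0,\infty)$ with compact sublevel sets.

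The level is known if $\mathcal E=\{\varepsilon\}$, and unknown if $\mathcal E=[0,1/2)$. Put
$$\mathcal Q(x,\varepsilon)=\{(1-\varepsilon)P+\varepsilon H:\ P\in\mathcal L,\ m(P)=x,\ H\in\mathcal P\},$$
and write $\mathcal Q_{\mathcal V}(x,\varepsilon)$ for this set when $\mathcal L=\mathcal V$. A pair $(x,\varepsilon)\in\mathbb R\times\mathcal E$ *explains* $Q$ if $Q\in\mathcal Q(x,\varepsilon)$.

**Regret.** An environment assigns to each of $k\ge2$ arms a triple $(P_i,H_i,\varepsilon_i)\in\mathcal L\times\mathcal P\times\mathcal E$. Successive pulls of arm $i$ reveal an i.i.d. sequence with law $Q_i=(1-\varepsilon_i)P_i+\varepsilon_iH_i$, independently across arms. Let $\mu_i=m(P_i)$, $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$. If $T_i(n)$ counts the pulls of arm $i$ in $n$ rounds, the regret is
$$\mathfrak R_n=\sum_i\Delta_i\,\mathbb E[T_i(n)].$$

Define
$$\underline\theta=\max_j\,(\mu_j-b(\varepsilon_j)),\qquad g_i=\underline\theta-\mu_i-b(\varepsilon_i).$$
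Arm $i$ is *separated* if $g_i>0$. When all levels equal $\varepsilon$, this means $\Delta_i>2b(\varepsilon)$.

**Definition 1.** A policy is *$b$-good* if, in every environment, each separated arm satisfies $\mathbb E[T_i(n)]=o(n^\alpha)$ for all $\alpha>0$.

Whether such a policy exists depends on the following condition:
$$\text{any two explanations of the same law satisfy}\quad|x-x'|\le b(\varepsilon)+b(\varepsilon').\tag{C}$$

**Lemma 1 (Smallest margins).**

(a) If (C) fails, no policy is $b$-good.

(b) For $\mathcal L=\mathcal V$ and $\mathcal L=\mathcal G$, and any $\mathcal E$, condition (C) holds with, respectively,
$$b_{\mathcal V}(\varepsilon)=\sigma\sqrt{\frac{\varepsilon}{1-2\varepsilon}},\qquad b_{\mathcal G}(\varepsilon)=\sigma\,\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big),$$
where $\Phi$ is the standard normal distribution function. At each level $\varepsilon$, some law has two explanations whose means differ by exactly $2b(\varepsilon)$. Hence these margins are pointwise the smallest possible.

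From now on, a *model* is a triple $(\mathcal L,\mathcal E,b)$ that satisfies (C).

**Remark 1 (Uniformly good policies).** The definitions in BMM and in Agrawal et al. (2024) ask that every suboptimal arm be discarded, which corresponds to $b=0$. By Lemma 1, no policy meets this requirement on $\mathcal V$ or $\mathcal G$ when $\varepsilon>0$.

**Remark 2 (Arm-dependent variances).** The proofs of Theorems 1–4 use the model one arm at a time, so $\sigma,\mathcal L,\mathcal E,b$ may depend on the arm. For known levels, adding the constant $b_j$ to the observations of arm $j$ turns separation into $\Delta_i>2b_i$. Theorem 3 then holds with $\sigma=\sigma_i$.

## 4 Lower bounds for $b$-good policies

Define
$$\ell(Q)=\inf\{x+b(\varepsilon):(x,\varepsilon)\text{ explains }Q\},\qquad \theta^\star=\max_j\ell(Q_j),$$
$$\mathcal K(Q,\theta)=\inf\{\mathrm{KL}(Q,Q'):\ Q'\in\mathcal Q(x,\varepsilon),\ \varepsilon\in\mathcal E,\ x-b(\varepsilon)\ge\theta\}.$$
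Condition (C) gives $\theta^\star\ge\underline\theta$. The function $\mathcal K(Q,\cdot)$ is nondecreasing, and we write $\mathcal K(Q,\theta+)$ for its right limit. Taking $H=Q$ shows that
$$\mathcal K(Q,\theta)\le\log(1/\varepsilon)\quad\text{for every }\varepsilon\in\mathcal E.\tag{1}$$

**Theorem 1 (Lower bound).** For every $b$-good policy, every environment and every separated arm $i$,
$$\liminf_{n\to\infty}\frac{\mathbb E[T_i(n)]}{\log n}\ge\frac1{\mathcal K(Q_i,\theta^\star+)}.$$
If $\mathcal L$ is $\mathcal V$ or $\mathcal G$, then $\mathcal K(Q,\theta+)=\mathcal K(Q,\theta)$ for all $Q$ and $\theta$.

**The worst case for a given gap.** Fix $\varepsilon\in(0,1/2)$ and $\Delta\ge2b_{\mathcal V}(\varepsilon)$. Put
$$\eta=\frac{\varepsilon}{1-\varepsilon},\qquad \tau=\frac{\Delta^2}{\Delta^2+4\sigma^2}\ge\eta,$$
and define
$$D_\varepsilon(\Delta)=-2\log\rho,\qquad \rho=\begin{cases}(1-\varepsilon)\,(1-\tau+2\sqrt{\eta\tau})&\text{if }\tau\le4\eta,\\[2pt](1-\varepsilon)\sqrt{1-\tau+4\eta}&\text{if }\tau>4\eta.\end{cases}\tag{2}$$
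The function $D_\varepsilon$ is continuous and vanishes only at $\Delta=2b_{\mathcal V}(\varepsilon)$.

**Lemma 2 (Divergence between corrupted classes).** Consider all pairs $Q\in\mathcal Q_{\mathcal V}(x,\varepsilon)$, $Q'\in\mathcal Q_{\mathcal V}(x',\varepsilon)$ with $x'-x\ge\Delta$. The minimum of $D_{1/2}(Q,Q')$ over these pairs is $D_\varepsilon(\Delta)$. The infimum $d_\varepsilon(\Delta)$ of $\mathrm{KL}(Q,Q')$ satisfies
$$D_\varepsilon(\Delta)\le d_\varepsilon(\Delta)\le(3\log2)\,D_\varepsilon(\Delta),\qquad\lim_{\Delta\to\infty}d_\varepsilon(\Delta)=(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}.$$

**Corollary 1.** In the model $(\mathcal V,\{\varepsilon\},b_{\mathcal V})$, let $\Delta>2b_{\mathcal V}(\varepsilon)$. The infimum of $\mathcal K(Q_i,\theta^\star)$ over environments with $\Delta_i=\Delta$ is $d_\varepsilon(\Delta)$.

**Remark 3 (Mean estimation).** For $\Delta>2b_{\mathcal V}(\varepsilon)$, the proof of Lemma 2 also gives an M-estimator from $s$ samples with
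$$\mathbb P(|\hat\mu-\mu|\ge\Delta/2)\le2e^{-sD_\varepsilon(\Delta)/2}$$
on all of $\mathcal Q_{\mathcal V}(\mu,\varepsilon)$. No estimator has a better worst-case exponent.

## 5 MarginUCB and upper bounds on the regret

### 5.1 Confidence sets for explanations

Let $\hat Q_s$ be the empirical law of observations $X_1,\dots,X_s$. Put $J_s=\lceil s^{1/4}\rceil$. Let $\pi_s$ round a real number to the nearest of the $M_s=2J_s^2+1$ points $j/J_s$, $|j|\le J_s^2$, and write $\pi_sQ$ for the image of $Q$. Define
$$V_s(x,\varepsilon)=s\inf_{Q'\in\mathcal Q_{\mathcal V}(x,\varepsilon)}\mathrm{KL}(\hat Q_s,Q'),\qquad W_s(x,\varepsilon)=s\inf_{Q'\in\mathcal Q(x,\varepsilon)}\mathrm{KL}(\pi_s\hat Q_s,\pi_sQ').$$
The confidence set $C_s(\beta)$ consists of the pairs $(x,\varepsilon)\in\mathbb R\times\mathcal E$ such that
$$V_s(x,\varepsilon)\le\beta+1+3\log(s+1)\quad\text{and}\quad W_s(x,\varepsilon)\le\beta+(M_s+2)\log(s+1).$$
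The first constraint yields the finite-time bounds. The second exploits any further structure in $\mathcal L$.

Let $\Lambda_\varepsilon\subset\mathbb R^3$ be the set of $\lambda$ such that $\lambda_0+\lambda_1y+\lambda_2y^2\ge0$ for all $y$ and $(1-\varepsilon)(\lambda_0+\lambda_2)\le1$. It is a compact convex body. Put
$$e_\lambda(y)=\min\Big\{\lambda_0+\lambda_1y+\lambda_2y^2,\ \frac{1-(1-\varepsilon)(\lambda_0+\lambda_2)}{\varepsilon}\Big\},$$
omitting the second term if $\varepsilon=0$.

**Lemma 3 (Dual form and coverage).** We have
$$V_s(x,\varepsilon)=\max_{\lambda\in\Lambda_\varepsilon}\sum_{r\le s}\log e_\lambda\Big(\frac{X_r-x}{\sigma}\Big).$$
If the $X_r$ are i.i.d. with a law explained by $(x,\varepsilon)$, then
$$\mathbb P\big(\exists s\ge1:(x,\varepsilon)\notin C_s(\beta)\big)\le2e^{-\beta}.$$

Inside $\mathbb R\times\mathcal E$, let $F^+_\theta=\{x-b(\varepsilon)\ge\theta\}$ and $F^-_\theta=\{x+b(\varepsilon)\le\theta\}$. Let $\mathcal K^\pm(Q,\theta)$ be the infimum of $\mathrm{KL}(Q,Q')$ over laws $Q'$ with an explanation in $F_\theta^\pm$. Thus $\mathcal K^+=\mathcal K$, and (1) holds for both signs.

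**Lemma 4 (Power).** For either sign and any $Q\in\mathcal P$:

(a) $\mathcal K^\pm(Q,\cdot)$ is lower semicontinuous.

(b) $\mathcal K^\pm(Q,\theta)>0$ if $F^\pm_\theta$ contains no explanation of $Q$.

(c) If the $X_r$ are i.i.d. with law $Q$ and $0<c<\mathcal K^\pm(Q,\theta)$, there is an integrable random variable $S$ such that $C_s(cs)\cap F^\pm_\theta=\emptyset$ for all $s>S$.

### 5.2 Algorithm and regret bounds

Let $\beta_t=\log(t+3)+2\log\log(t+3)$, so that $\sum_{t\ge1}e^{-\beta_t}\le1/\log 3<1$. Let $C_{i,s}$ be the confidence set built from the first $s$ observations of arm $i$.

> **Algorithm MarginUCB.** At round $t$, for each arm $i$ with $s=T_i(t-1)\ge1$, compute
> $$U_{i,s}(t)=\sup_{(x,\varepsilon)\in C_{i,s}(\beta_t)}\big(x-b(\varepsilon)\big),\qquad L_{i,s}=\inf_{(x,\varepsilon)\in C_{i,s}(\beta_s)}\big(x+b(\varepsilon)\big),$$
> $$I_i(t)=\max\{U_{i,s}(t),\,L_{i,s}\}.$$
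> An arm not yet pulled has index $+\infty$. Pull an arm of largest index, breaking ties in favour of the least pulled arm.

We use $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The term $U$ is an optimistic index. The term $L$ is a *lower* confidence bound plus the margin, and it can exceed $U$ for a well-sampled arm. Its role is to raise the level that a competing arm must reach to $\theta^\star$.

**Theorem 2 (Exact asymptotic optimality).** In every model and every environment, MarginUCB satisfies, for each separated arm $i$,
$$\limsup_{n\to\infty}\frac{\mathbb E[T_i(n)]}{\log n}\le\frac1{\mathcal K(Q_i,\theta^\star)}<\infty .$$
In particular, a $b$-good policy exists if and only if (C) holds.

If $\mathcal L$ is $\mathcal V$ or $\mathcal G$, the bound matches Theorem 1. In that case, whenever all suboptimal arms are separated,
$$\lim_{n\to\infty}\frac{\mathfrak R_n}{\log n}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K(Q_i,\theta^\star)},$$
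and no $b$-good policy does better in any such environment.

For other classes, the two bounds match unless $\theta^\star$ is one of the at most countably many jumps of $\mathcal K(Q_i,\cdot)$.

**Theorem 3 (Finite-time bound, known level).** Let $\mathcal E=\{\varepsilon\}$, and let $i$ be a separated arm with $\Delta_i>2b_{\mathcal V}(\varepsilon)$. Put $D_i=D_\varepsilon(\Delta_i)$ and $B_n=\beta_n+2$. For all $n\ge1$, MarginUCB satisfies
$$\mathbb E[T_i(n)]\le\frac{B_n+16\log(3+2B_n/D_i)}{D_i}+5.\tag{3}$$

**Discussion.**

*1. Sharpness.* The leading term of (3) is $\log n/D_\varepsilon(\Delta_i)$. By Lemma 2 and Corollary 1, it is within a factor $3\log2<2.08$ of the optimal worst-case value on $\mathcal V$. This holds for all $\varepsilon<1/2$ and all gaps above the threshold. As $\Delta_i/\sigma\to\infty$, the exact worst-case constant tends to $1/\big((1-2\varepsilon)\log\frac{1-\varepsilon}\varepsilon\big)$. This is the large-gap constant in Theorem 1 of BMM, which their upper bound does not reach.

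*2. Comparison with HuberUCB.* With Huber parameter $\beta$ and the finite-variance bias bound $2\sigma^2/\beta$, Theorem 3 of BMM requires at least
$$\Delta_i>4\sigma^2/\beta+8\beta\varepsilon\ge11\sigma\sqrt\varepsilon.$$
Its coefficient of $\log n$ always exceeds $30$. For $\varepsilon=0.01$ and $\Delta_i=2\sigma$, the coefficient in (3) is below $1.6$.

For symmetric inliers, BMM reach gaps of order $\sigma\varepsilon$. Theorem 2 covers the symmetric class with its own smallest margin, so by Lemma 1(a) its threshold is optimal there too. The explicit bound (3), however, only covers gaps above $2b_{\mathcal V}$.

*3. Comparison with CRIMED.* The constant of Agrawal et al. (2024) is the inverse of
$$\inf\big\{\mathrm{KL}\big((1-\varepsilon)P_i+\varepsilon H,\,Q'\big):\ H\in\mathcal P,\ Q'\in\mathcal Q(x,\varepsilon),\ x\ge\mu^\star\big\}.\tag{4}$$
Since $\theta^\star\ge\mu^\star-b$, we always have $\mathcal K(Q_i,\theta^\star)\ge(4)$.

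The ratio is unbounded even for Gaussians. Suppose that an optimal arm has $H_j=P_j$. Gaussian laws with different means have an unbounded density ratio, so $\mu^\star$ is the only mean that explains $Q_j$. Hence $\theta^\star=\mu^\star+b_{\mathcal G}$, and the alternatives in $\mathcal K$ must have mean at least $\mu^\star+2b_{\mathcal G}$. As $\Delta_i\downarrow2b_{\mathcal G}$, (4) tends to $0$, while $\mathcal K(Q_i,\theta^\star)$ stays above the positive value of (4) at gap $4b_{\mathcal G}$.

### 5.3 Computational details

For $\mathcal L=\mathcal V$, data processing gives $W_s\le V_s$, so the constraint on $W_s$ is redundant. By Lemma 3, testing a pair $(x,\varepsilon)$ is then a concave maximization in three variables. The index needs an outer search over $x$, and over $\varepsilon$ if the level is unknown. We make no claim about the complexity of that search.

## 6 Unknown corruption level

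Theorems 1 and 2 already apply to the model $(\mathcal V,[0,1/2),b_{\mathcal V})$, in which the only input is $\sigma$. The reason is that (C) holds across different levels with no loss. This is the case $\delta=0$ of the next lemma.

**Lemma 5 (Comparison across levels).** Let $Q\in\mathcal Q_{\mathcal V}(x,\varepsilon)$ and $Q'\in\mathcal Q_{\mathcal V}(x',\varepsilon')$ with $\varepsilon,\varepsilon'\in[0,1/2)$. Put $\zeta=1-\varepsilon-\varepsilon'$ and $\delta^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. If $\delta\le\zeta/4$, then
$$|x-x'|\le b_{\mathcal V}(\varepsilon)+b_{\mathcal V}(\varepsilon')+11\,\sigma\delta\,\zeta^{-3/2}.$$

**Theorem 4 (Finite-time bound, unknown levels).** In the model $(\mathcal V,[0,1/2),b_{\mathcal V})$, MarginUCB satisfies (3) for every separated arm, with
$$D_i=\min\Big\{\frac{(1/2-\varepsilon_i)^2}{16},\ \frac{(1/2-\varepsilon_i)^3g_i^2}{121\,\sigma^2}\Big\}.$$

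**Corollary 2 (Simplified and worst-case bounds).** In Theorem 4, suppose that all arms have the same level $\varepsilon$, so that $g_i=\Delta_i-2b_{\mathcal V}(\varepsilon)$. There is a constant $c_\varepsilon$, depending only on $\varepsilon$, such that for all $n\ge2$,
$$\mathbb E[T_i(n)]\le c_\varepsilon\Big(1+\frac{\sigma^2}{g_i^2}\Big)\log n\qquad\text{whenever }g_i>0,$$
$$\mathfrak R_n\le2b_{\mathcal V}(\varepsilon)\,n+c_\varepsilon\Big(\sigma\sqrt{kn\log n}+\log n\sum_i\Delta_i\Big).$$
For $\varepsilon>0$, no $b_{\mathcal V}$-good policy improves the worst-case order $1+\sigma^2/g_i^2$. Every policy, even one that knows $\varepsilon$, has $\mathfrak R_n\ge2b_{\mathcal V}(\varepsilon)(1-1/k)\,n$ in some environment with gaps at most $2b_{\mathcal V}(\varepsilon)$.

Agrawal et al. (2024) motivate knowing $\varepsilon$ by an impossibility result for confidence intervals on the mean. There is no conflict with that result, because MarginUCB only needs an upper bound on $\mu_i-b(\varepsilon_i)$ and a lower bound on $\mu_i+b(\varepsilon_i)$.

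Adaptation does have a price for large gaps. By (1), an unknown level caps the information per pull at $\log2$. A known level allows about $\log(1/\varepsilon)$ when $\varepsilon$ is small.

## 7 Conclusion

For corrupted bandits with finite-variance or Gaussian inliers, we have identified the smallest gap threshold and the exact regret constant in each environment above it. One index policy attains both, whether or not the corruption level is known.

The results have some limits. The bound $\sigma$ is assumed known. The outlier laws are fixed in time, as in BMM, whereas CRIMED allows them to vary. For unknown levels, the exact lower bound lets each arm have its own level, so a learner told that the levels coincide might achieve a smaller constant. The numerical constants in Theorem 4 are not optimized, and we have not studied the policy experimentally.

## References

- S. Agrawal, S. Juneja, W. Koolen (2021). Regret minimization in heavy-tailed bandits. *COLT*.
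- S. Agrawal, T. Mathieu, D. Basu, O.-A. Maillard (2024). CRIMED: Lower and upper bounds on regret for bandits with unbounded stochastic corruption. *ALT*; arXiv:2309.16563.
- J. Altschuler, V.-E. Brunel, A. Malek (2019). Best arm identification for contaminated bandits. *JMLR* 20.
- D. Basu, O.-A. Maillard, T. Mathieu (2022). Bandits corrupted by Nature: Lower bounds on regret and robust optimistic algorithms. arXiv:2203.03186.
- A. Blum, A. Kalai (1999). Universal portfolios with and without transaction costs. *Machine Learning* 35.
- A. Burnetas, M. Katehakis (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* 17.
- O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, G. Stoltz (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.* 41.
- A. Garivier, P. Ménard, G. Stoltz (2019). Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44.
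- J. Horowitz, C. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.
- P. Huber (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.
- A. Jain, A. Orlitsky, V. Ravindrakumar (2022). Robust estimation algorithms don't need to know the corruption level. arXiv preprint.
- N. Merlis, S. Mannor (2021). Lenient regret for multi-armed bandits. *AAAI*.
- T. Nishiyama (2020). A tight lower bound for the Hellinger distance with given means and variances. arXiv preprint.
- T. Nishiyama (2022). Lower bounds for the total variation distance given means and variances of distributions. arXiv preprint.
- S. Panda, S. Agrawal (2026). Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.
- A. Ramdas (2026). Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.
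- A. Saha, A. Ramdas (2026). Beyond least-favorable distribution pairs: Asymptotically instance-optimal robust hypothesis testing. arXiv:2611.02130.
- G. Tusnády (1977). On asymptotically optimal tests. *Ann. Statist.* 5.
- B. van Parys, B. Zwart (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
- H. Wang, A. Ramdas (2023). Huber-robust confidence sequences. *AISTATS*.
- Y. Wu, X. Zhou, Y. Tao, D. Wang (2023). On private and robust bandits. arXiv:2302.02526.

# Appendix

## A Proofs of the theorems

### A.1 Proof of Theorem 1

**Step 1. Change of measure.** Let $Q'\in\mathcal Q(x,\varepsilon)$ with $x-b(\varepsilon)>\theta^\star$. By the definition of $\theta^\star$, each $Q_j$ with $j\ne i$ has an explanation $(x_j,\varepsilon_j')$ such that $x_j+b(\varepsilon'_j)<x-b(\varepsilon)$.

Form a second environment by giving arm $i$ the law $Q'$ and decomposing each other $Q_j$ according to this explanation. Only the observed law of arm $i$ has changed, and every other arm is now separated.

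Let $Z=1-T_i(n)/n$, and let $\mathbb E'$ denote expectation in the second environment. Then $\mathbb E Z\to1$ and $\mathbb E'Z=o(n^{\alpha-1})$ for all $\alpha>0$. The chain rule and data processing (Garivier et al., 2019) give
$$\mathbb E[T_i(n)]\,\mathrm{KL}(Q_i,Q')\ge\mathrm{KL}\big(\mathrm{Ber}(\mathbb EZ),\mathrm{Ber}(\mathbb E'Z)\big)\ge\mathbb EZ\,\log\frac1{\mathbb E'Z}-\log2 .$$
Divide by $\log n$, let $n\to\infty$ and $\alpha\downarrow0$, and optimize over $Q'$.

**Step 2. Right continuity.** Let $Q'=(1-\varepsilon)P+\varepsilon H$ be feasible for $\mathcal K(Q,\theta)$, with $\mathrm{KL}(Q,Q')<\infty$. Fix $\gamma\in(0,1)$. It suffices to find $Q''\ge(1-\gamma)Q'$ with the same level and a strictly larger inlier mean, because then $\mathrm{KL}(Q,Q'')\le\mathrm{KL}(Q,Q')-\log(1-\gamma)$.

For $\mathcal V$, replace $P$ by $(1-\gamma)P+\gamma\delta_{m(P)+\sigma}$. The second moment of this law about $m(P)$ is at most $\sigma^2$.

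For $\mathcal G$ and $\varepsilon>0$, let $P''$ be a right shift of $P$, small enough that $(1-\varepsilon)(P-P'')_+$ has mass at most $\varepsilon\gamma$. Then choose a law $H''$ with
$$\varepsilon H''\ge\varepsilon(1-\gamma)H+(1-\varepsilon)(P-P'')_+.$$

For $\mathcal G$ and $\varepsilon=0$, we argue directly. The map $x\mapsto\mathrm{KL}(Q,\mathcal N(x,\sigma^2))$ is a quadratic polynomial once it is finite at one point, so it is continuous. ∎

### A.2 Proof of Theorem 2

Put $a=\mu_i+b(\varepsilon_i)$, so that $a<\underline\theta\le\theta^\star$. By (C), every explanation of $Q_i$ has $x-b(\varepsilon)\le a$. Lemma 4(b) therefore gives $\mathcal K(Q_i,\theta)>0$ for all $\theta>a$.

Lemma 3 and $\sum_te^{-\beta_t}<1$ give
$$\mathbb E\,\#\{s\ge1:(\mu_i,\varepsilon_i)\notin C_{i,s}(\beta_s)\}\le2,\qquad\mathbb E\,\#\{t\ge1:\max_jI_j(t)<\underline\theta\}\le2.\tag{5}$$
For the second bound, apply Lemma 3 with $\beta=\beta_t$ to an arm that attains $\underline\theta$.

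**Step 1. Pulls with a high index.** Let $\theta>a$ and $0<c<\mathcal K(Q_i,\theta)$. We claim that there is an integrable $Y\ge0$, not depending on $n$, such that
$$\#\{t\le n:\text{arm }i\text{ is pulled and }I_i(t)>\theta\}\le\beta_n/c+Y.\tag{6}$$
Each value of $s=T_i(t-1)$ accounts for at most one pull. Suppose that $s\ge1$ and $(\mu_i,\varepsilon_i)\in C_{i,s}(\beta_s)$. Then $L_{i,s}\le a$, so $U_{i,s}(t)>\theta$ and $C_{i,s}(\beta_n)$ meets $F_\theta^+$. By Lemma 4(c), either $s\le S$ or $cs<\beta_n$. Together with (5), this proves (6).

**Step 2. A crude bound.** Fix $\theta_0\in(a,\underline\theta)$ and $0<c_0<\mathcal K(Q_i,\theta_0)$. By (5) and (6), there is an integrable $Y_0\ge0$ such that $T_i(n)\le\beta_n/c_0+Y_0$ for all $n$.

**Step 3. Every arm is sampled.** Let $\varepsilon_0\in\mathcal E$ be positive. Taking $H=\hat Q_s$ shows that $V_s(x,\varepsilon_0)$ and $W_s(x,\varepsilon_0)$ are at most $s\log(1/\varepsilon_0)$ for every $x$.

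Fix an integer $N$. Once $\beta_t\ge N\log(1/\varepsilon_0)$, every arm with fewer than $N$ pulls has index $+\infty$. By the tie-breaking rule, all arms have at least $N$ pulls by some deterministic round $t_N$.

**Step 4. Raising the level to $\theta^\star$.** Fix $a<\theta<\theta'<\theta^\star$ and an arm $j$ with $\ell(Q_j)=\theta^\star$. The set $F^-_{\theta'}$ contains no explanation of $Q_j$. Since $\beta_s=o(s)$, Lemma 4(b,c) gives an almost surely finite $S'$ such that $L_{j,s}\ge\theta'$ for all $s\ge S'$.

On the event $\{S'\le N\}$, every arm pulled after round $t_N$ has index above $\theta$. Use (6) on this event and Step 2 on its complement:
$$\mathbb E[T_i(n)]\le t_N+\frac{\beta_n}{c}+\mathbb EY+\mathbb P(S'>N)\frac{\beta_n}{c_0}+\mathbb EY_0 .$$
Divide by $\log n$. Let successively $n\to\infty$, $N\to\infty$, $c\uparrow\mathcal K(Q_i,\theta)$ and $\theta\uparrow\theta^\star$, using Lemma 4(a) for the last limit. This proves the upper bound. The other assertions follow from Lemma 1(a) and Theorem 1. ∎

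### A.3 Proof of Theorems 3 and 4

**Step 1. Two explanations of one sample.** The first pull of arm $i$ and the exceptional pulls counted in (5) contribute at most $5$ in expectation. Any other pull, made at count $s$, satisfies $(\mu_i,\varepsilon_i)\in C_{i,s}(\beta_s)$ and $I_i(t)\ge\underline\theta>L_{i,s}$. So for each $\theta<\underline\theta$ there is a pair $(x,\varepsilon)\in C_{i,s}(\beta_n)$ with $x-b(\varepsilon)>\theta$.

Jensen's inequality gives $D_{1/2}(Q,Q')\le\mathrm{KL}(\hat Q_s,Q)+\mathrm{KL}(\hat Q_s,Q')$. Taking the infimum over $Q\in\mathcal Q_{\mathcal V}(\mu_i,\varepsilon_i)$ and $Q'\in\mathcal Q_{\mathcal V}(x,\varepsilon)$ yields
$$s\inf D_{1/2}(Q,Q')\le V_s(\mu_i,\varepsilon_i)+V_s(x,\varepsilon)\le\beta_n+\beta_s+2+6\log(s+1).$$

**Step 2. Bounding the divergence.** Put $\gamma=\underline\theta-\theta$ and take it small.

In Theorem 3, we have $x-\mu_i>\Delta_i-\gamma$. By Lemma 2, the infimum is at least $D_\varepsilon(\Delta_i-\gamma)$.

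In Theorem 4, we have $x-\mu_i>b_{\mathcal V}(\varepsilon)+b_{\mathcal V}(\varepsilon_i)+g_i-\gamma$. Lemma 5 gives
$$\delta\ge\min\Big\{\frac\zeta4,\ \frac{(g_i-\gamma)\,\zeta^{3/2}}{11\sigma}\Big\},\qquad\text{where }\zeta\ge\tfrac12-\varepsilon_i.$$
Moreover, $D_{1/2}=-2\log(1-\delta^2/2)\ge\delta^2$.

Let $\gamma\downarrow0$ and use $\beta_s\le2\log(s+3)$. In both cases,
$$sD_i\le B_n+8\log(s+3).\tag{7}$$

**Step 3. Solving for $s$.** Put $u=s+3$. Since $8\log u\le6\sqrt u\le uD_i/2+18/D_i$ and $B_n\ge3$, inequality (7) gives
$$u\le6+\frac{2B_n}{D_i}+\frac{36}{D_i^2}\le\Big(3+\frac{2B_n}{D_i}\Big)^2.$$
Substituting this back into (7) bounds $s$ by the first term of (3). ∎

## B Proofs of the lemmas and corollaries

### B.1 Proof of Lemma 1

(a) Let $Q$ have two explanations with $x'-x>b(\varepsilon)+b(\varepsilon')$, and give every arm the observed law $Q$. Any arm $i$ becomes separated if we explain it by $(x,\varepsilon)$ and the others by $(x',\varepsilon')$. These $k$ environments produce the same law of observations. A $b$-good policy would thus satisfy $n=\sum_i\mathbb E[T_i(n)]=o(n)$, a contradiction.

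(b) For $\mathcal V$, condition (C) is Lemma 5 with $\delta=0$. Lemma 2 at $\Delta=2b_{\mathcal V}(\varepsilon)$ provides the law with two explanations. The case $\varepsilon=0$ is trivial.

For $\mathcal G$, any median $y$ of $Q\in\mathcal Q(x,\varepsilon)$ satisfies $(1-\varepsilon)\Phi(|y-x|/\sigma)\le1/2$. Hence $|y-x|\le b_{\mathcal G}(\varepsilon)$, and (C) follows from the triangle inequality. Finally, $1-\varepsilon$ times the maximum of the two densities $\mathcal N(\pm b_{\mathcal G}(\varepsilon),\sigma^2)$ has mass one, and both means explain it. ∎

### B.2 Proof of Lemma 2 and Remark 3

Take $\sigma=1$, $h=\Delta/2$, $x=-h$ and $x'\ge h$. Put $y_0=h+1/h$, so that $\tau y_0=h$ and $\tau y_0^2=1+h^2$. Define the following parameters.

- Case I ($\tau\le4\eta$): $a=\sqrt{\eta/\tau}\in[\frac12,1]$, $\ \kappa=1-a$, $\ z=0$.
- Case II ($\tau>4\eta$): $a=\frac12\sqrt{1-\tau+4\eta}<\frac12$, $\ \kappa=\frac1{4a}$, $\ z=\sqrt{1-4a^2}$.

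In both cases, $\rho=(1-\varepsilon)\big(a+\kappa(1-\tau)\big)+\varepsilon/a$.

**Step 1. A test function.** Let $q(y)=a+\kappa(1+y/y_0)^2$. Then
$$q(y)\,q(-y)=\big(a-\kappa+\kappa y^2/y_0^2\big)^2+4a\kappa\ge1 .$$
In Case I this holds because $a\ge\kappa$ and $a+\kappa=1$. In Case II it holds because $4a\kappa=1$.

Define $f=a$ on $(-\infty,-y_0]$, $f=\min(1,q)$ on $[-y_0,0]$, and $f(y)=1/f(-y)$ for $y\ge0$. Since $q(0)\ge1$, the function $f$ is continuous and nondecreasing, with values in $[a,1/a]$.

We also have $f\le q$. This is clear for $y\le0$. On $[0,y_0]$, we have $f(y)=\max(1,1/q(-y))\le q(y)$. Beyond $y_0$, $f$ is constant and $q$ is nondecreasing.

If $P\in\mathcal V$ has mean $-h$, then
$$\int q\,dP\le a+\kappa\,\frac{(y_0-h)^2+1}{y_0^2}=a+\kappa(1-\tau).$$
Hence $\int f\,dQ\le\rho$. Reflection and monotonicity give $\int(1/f)\,dQ'\le\rho$. By Cauchy–Schwarz, $\int\sqrt{dQ\,dQ'}\le\rho$. Therefore
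$$\mathrm{KL}(Q,Q')\ge D_{1/2}(Q,Q')\ge D_\varepsilon(\Delta).$$

**Step 2. An extremal pair.** Put $p=\eta/a^2<1$ and
$$P_+=p\,\delta_{y_0}+(1-p)\Big(\frac{1+z}2\delta_{zy_0}+\frac{1-z}2\delta_{-zy_0}\Big),\qquad Q_+=(1-\varepsilon)P_++\varepsilon\delta_{-y_0}.$$
Let $Q_-$ be the reflection of $Q_+$. In both cases $p+(1-p)z^2=\tau$, so $P_+$ has mean $h$ and variance $1$. Also,
$$\int\sqrt{dQ_-\,dQ_+}=(1-\varepsilon)\Big(\frac{2\eta}{a}+(1-p)\sqrt{1-z^2}\Big)=\rho .$$
This proves the formula for the minimum of $D_{1/2}$.

**Step 3. The KL divergence of this pair.** By symmetry, with sums over the atoms,
$$\mathrm{KL}(Q_-,Q_+)=\tfrac12\sum(Q_+-Q_-)\log\frac{Q_+}{Q_-},\qquad1-\rho=\tfrac12\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2.$$
At an atom with likelihood ratio $r^{\pm2}$, $r>1$, the quotient of the two summands is
$$\chi(r)=2\,\frac{r+1}{r-1}\log r.$$
This function is increasing, since it equals $4v\coth v$ with $v=\frac12\log r$. All atoms have $r\le R:=1/a$. Indeed $p/\eta=a^{-2}$, and in Case II, $\frac{1+z}{1-z}=\frac{(1+z)^2}{4a^2}\le a^{-2}$.

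In Case I, $R\le2$, so
$$\mathrm{KL}(Q_-,Q_+)\le(6\log2)(1-\rho)\le(3\log2)\,D_\varepsilon(\Delta).$$

In Case II, put $u=\log(R/2)>0$. We have $\rho\le2/R$, and $(1-\rho)/\log(1/\rho)$ increases with $\rho$. Hence
$$\frac{\mathrm{KL}(Q_-,Q_+)}{D_\varepsilon(\Delta)}\le\frac{\chi(R)\,(1-2/R)}{2u}=\Big(1-\frac2{R(R-1)}\Big)\frac{u+\log2}u .$$
Now $R(R-1)/2=e^u(2e^u-1)\le e^{3u}$, and $1-e^{-3u}\le6u/(2+3u)$. The ratio is therefore at most $6(u+\log2)/(2+3u)$. This is at most $3\log2$ because $3\log2\ge2$.

**Step 4. Large gaps.** Point-mass inliers at $\mp h$ with outliers at $\pm h$ give $d_\varepsilon(\Delta)\le(1-2\varepsilon)\log\frac{1-\varepsilon}\varepsilon$. Conversely, Chebyshev's inequality gives $Q(0,\infty)\le\varepsilon+h^{-2}$ and $Q'(0,\infty)\ge1-\varepsilon-h^{-2}$. Data processing then gives the limit.

**Step 5. Remark 3.** Let $\hat\mu$ be a zero of the continuous nonincreasing function $y\mapsto\sum_r\log f(X_r-y)$. If $\hat\mu\ge\mu+h$, then $\prod_rf(X_r-\mu-h)\ge1$. By Step 1 and Markov's inequality, this event has probability at most $\rho^s$. The other tail is symmetric.

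Conversely, the sign of any estimator is a test of $Q_-$ against $Q_+$. By Chernoff's theorem, the best error exponent of such a test is $-\min_{v\in[0,1]}\log\sum Q_-^vQ_+^{1-v}$. By symmetry and convexity, the minimum is attained at $v=1/2$, so the exponent is $-\log\rho$. ∎

### B.3 Proof of Lemma 3

Take $x=0$ and $\sigma=1$.

**Step 1. Duality.** Every $Q'\in\mathcal Q_{\mathcal V}(0,\varepsilon)$ satisfies $\int e_\lambda\,dQ'\le1$. Jensen's inequality then gives $\sum_r\log e_\lambda(X_r)\le V_s$.

For the converse, let $(p_y)$ be the weights of the atoms of $\hat Q_s$. As $Q'$ ranges over $\mathcal Q_{\mathcal V}(0,\varepsilon)$, the vectors $(Q'\{y\})_y$ form a bounded convex set that contains a positive vector. Let $w$ maximize $\sum_yp_y\log w_y$ over its closure. Put $\phi(y)=p_y/w_y$ on the atoms and $\phi=0$ elsewhere. Then $V_s=\sum_r\log\phi(X_r)$.

First-order optimality gives $\int\phi\,dQ'\le1$ for every such $Q'$. Equivalently,
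$$(1-\varepsilon)\,\Gamma(0,1)+\varepsilon\max\phi\le1,\qquad\text{where }\ \Gamma(u,v)=\sup\Big\{\int\phi\,dP:\ m(P)=u,\ \int y^2dP\le v\Big\}.$$
The function $\Gamma$ is bounded and concave on $\{v\ge u^2\}$. It therefore has a supergradient $(\lambda_1,\lambda_2)$ at the interior point $(0,1)$. With $\lambda_0=\Gamma(0,1)-\lambda_2$, we get
$$0\le\phi(y)\le\Gamma(y,y^2)\le\lambda_0+\lambda_1y+\lambda_2y^2 .$$
Thus $\lambda\in\Lambda_\varepsilon$ and $e_\lambda\ge\phi$, which proves the dual formula.

**Step 2. Coverage for $V_s$.** Let $Z_s$ be the average of $\prod_{r\le s}e_\lambda(X_r)$ for $\lambda$ uniform on $\Lambda_\varepsilon$. It is a nonnegative supermartingale with $Z_0=1$.

We use the volume argument of Blum and Kalai (1999). Let $\lambda^*$ be a maximizer in the dual formula and let $\alpha=1/(s+1)$. Since $e_\lambda$ is concave and nonnegative in $\lambda$, we have $e_\lambda\ge(1-\alpha)e_{\lambda^*}$ on the set $(1-\alpha)\lambda^*+\alpha\Lambda_\varepsilon$. This set has relative volume $\alpha^3$, so
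$$Z_s\ge e^{V_s-1}(s+1)^{-3}.$$
By Ville's inequality, the first constraint fails for some $s$ with probability at most $e^{-\beta}$.

**Step 3. Coverage for $W_s$.** Let $Q$ be the true law. The method of types gives
$$\mathbb P\big(s\,\mathrm{KL}(\pi_s\hat Q_s,\pi_sQ)>u\big)\le(s+1)^{M_s}e^{-u}.$$
So the second constraint fails for some $s$ with probability at most $e^{-\beta}\sum_{s\ge1}(s+1)^{-2}\le e^{-\beta}$. ∎

### B.4 Proof of Lemma 4

**Step 1. A compactness claim.** Let $R_r\to Q$ weakly and $\theta_r\to\theta$. Let $Q_r'=(1-\varepsilon_r)P_r+\varepsilon_rH_r$ with $P_r\in\mathcal L$, $m(P_r)=x_r$ and $(x_r,\varepsilon_r)\in F^\pm_{\theta_r}$. Let $\varpi_r$ be either the identity or $\pi_{s_r}$ with $s_r\to\infty$. Put
$$K=\liminf_r\mathrm{KL}(\varpi_rR_r,\varpi_rQ_r').$$
We claim that $K\ge\mathcal K^\pm(Q,\theta)$, and that $K=0$ only if $F_\theta^\pm$ contains an explanation of $Q$.

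Work on the compact space $[-\infty,\infty]$ with the metric $|\arctan u-\arctan v|$. In this metric, $\varpi_r$ tends uniformly to the identity. Along a subsequence that attains $K$, we may assume that $x_r\to x$, $\varepsilon_r\to\varepsilon$, $P_r\to P$ and $H_r\to H$. Joint weak lower semicontinuity of KL gives
$$K\ge\mathrm{KL}\big(Q,(1-\varepsilon)P+\varepsilon H\big).$$

Suppose first that $x=\pm\infty$. Chebyshev's inequality gives $P(\mathbb R)=0$, so $K\ge\log(1/\varepsilon)\ge\log2$. By (1), $\mathcal K^\pm(Q,\theta)\le\lim_r\log(1/\varepsilon_r)\le K$.

Suppose now that $x$ is finite. Then $b(\varepsilon_r)$ is bounded, so $\varepsilon\in\mathcal E$ and $(x,\varepsilon)\in F^\pm_\theta$. The $P_r$ have bounded second moments, so $P\in\mathcal L$ and $m(P)=x$. Move to $0$ any mass that $H$ puts at $\pm\infty$. This cannot increase the divergence from $Q$, and it produces $Q''\in\mathcal Q(x,\varepsilon)$ with $\mathrm{KL}(Q,Q'')\le K$. The claim follows.

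**Step 2. Consequences.** For (a) and (b), apply the claim to near-minimizers, with $R_r=Q$ and the identity map.

For (c), fix $c<c'<\mathcal K^\pm(Q,\theta)$. There are $\gamma>0$ and $s_0$ such that $\inf_{F^\pm_\theta}W_s\ge c's$ whenever $s\ge s_0$ and $\hat Q_s$ is within Kolmogorov distance $\gamma$ of $Q$. Otherwise we could extract a sequence that contradicts the claim.

Enlarge $s_0$ so that $(M_s+2)\log(s+1)<(c'-c)s$ for all $s\ge s_0$. Let $S$ be the larger of $s_0$ and the last $s$ at which the Kolmogorov distance exceeds $\gamma$. Then $C_s(cs)\cap F_\theta^\pm=\emptyset$ for $s>S$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb ES\le s_0+\sum_s2se^{-2s\gamma^2}<\infty$. ∎

### B.5 Proof of Lemma 5

Take $\sigma=1$, and let $P$ and $P'$ be the inlier laws. Choose versions with values in $[0,1]$ of
$$\omega=(1-\varepsilon)\frac{dP}{dQ},\qquad\omega'=(1-\varepsilon')\frac{dP'}{dQ'}.$$
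Define the measures
$$R=\omega\omega'Q=(1-\varepsilon)\,\omega'P,\qquad R'=\omega\omega'Q'=(1-\varepsilon')\,\omega P'.$$
Let $r,r'$ be their masses, and let $y,y'$ be their means after normalization. Put $r_0=\zeta-2\delta\ge\zeta/2$.

**Step 1. From $x$ to $y$.** Since $\int(1-\omega')\,dQ'=\varepsilon'$, the triangle inequality in $L^2$ gives
$$1-\varepsilon-r\le\int(1-\omega')\,dQ\le(\sqrt{\varepsilon'}+\delta)^2 .$$
As $\delta\le1/4$, it follows that $r\ge\zeta-\sqrt2\,\delta-\delta^2\ge r_0+\delta^2$.

Let $v=\int\omega'\,dP=r/(1-\varepsilon)$. Since $\mathrm{Var}_P(\omega')\le v(1-v)$,
$$|y-x|=\frac{|\mathrm{Cov}_P(X,\omega')|}{v}\le\sqrt{\frac{1-v}v}=\sqrt{\frac{1-\varepsilon-r}{r}}\le\frac{\sqrt{\varepsilon'}+\delta}{\sqrt{r_0}} .$$
In the same way, $r'\ge r_0+\delta^2$ and $|y'-x'|\le(\sqrt\varepsilon+\delta)/\sqrt{r_0}$.

**Step 2. From $y$ to $y'$.** Put $d=|y-y'|$, $\bar y=(y+y')/2$ and $\bar r=(r+r')/2$. We have $\int(u-y)^2\,dR(u)\le\int(u-x)^2\,dR(u)\le1$, and likewise for $R'$. We also have $\int(\sqrt{dR}-\sqrt{dR'})^2\le\delta^2$. By Cauchy–Schwarz,
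$$d^2\bar r^2=\Big(\int(u-\bar y)\,d(R'-R)\Big)^2\le2\delta^2\int(u-\bar y)^2\,d(R+R')\le\delta^2(4+d^2\bar r).$$
Hence $d\le2\delta/r_0$.

**Step 3. Summing.** Since $(1-u)^{-1/2}\le1+u$ on $[0,1/2]$,
$$|x-x'|\le\frac{\sqrt\varepsilon+\sqrt{\varepsilon'}}{\sqrt{r_0}}+\frac{4\delta}{r_0}\le\frac{\sqrt\varepsilon+\sqrt{\varepsilon'}}{\sqrt\zeta}+(2\sqrt2+8)\frac{\delta}{\zeta^{3/2}} .$$
The function $\varphi(\varepsilon)=(1-2\varepsilon)^{-1/2}$ is increasing and convex. Chebyshev's sum inequality and Jensen's inequality give
$$b_{\mathcal V}(\varepsilon)+b_{\mathcal V}(\varepsilon')=\sqrt\varepsilon\,\varphi(\varepsilon)+\sqrt{\varepsilon'}\,\varphi(\varepsilon')\ge(\sqrt\varepsilon+\sqrt{\varepsilon'})\,\frac{\varphi(\varepsilon)+\varphi(\varepsilon')}2\ge\frac{\sqrt\varepsilon+\sqrt{\varepsilon'}}{\sqrt\zeta}.$$
Combining the last two displays proves the lemma. ∎

### B.6 Proof of Corollary 1

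Write $b=b_{\mathcal V}(\varepsilon)$. Since $\theta^\star\ge\mu^\star-b$, every alternative in $\mathcal K(Q_i,\theta^\star)$ has inlier mean at least $\mu^\star$. So $\mathcal K(Q_i,\theta^\star)\ge d_\varepsilon(\Delta)$.

For the converse, use Lemma 1(b) to give all other arms a law with true inlier mean $\mu^\star$ that is also explained by $\mu^\star-2b$. Then $\theta^\star=\mu^\star-b$, and $Q_i$ can be any element of $\mathcal Q_{\mathcal V}(\mu^\star-\Delta,\varepsilon)$. ∎

### B.7 Proof of Corollary 2

Write $b=b_{\mathcal V}(\varepsilon)$.

**Upper bounds.** The bound on $\mathbb E[T_i(n)]$ follows from (7) with $s\le n$, together with the five exceptional pulls. For any $\gamma>0$,
$$\mathfrak R_n\le(2b+\gamma)\,n+\sum_{i:g_i>\gamma}g_i\,\mathbb E[T_i(n)].$$
Taking $\gamma=\sigma\sqrt{k\log n/n}$ and enlarging $c_\varepsilon$ gives the regret bound.

**Optimality of the order.** By (1) and Theorem 1, the coefficient of $\log n$ is always at least $1/\log2$.

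Now let $\Delta=2b+g$ with $0<g\le\sigma$. The pair of Section B.2 with $p=\tau$ and $z=0$ is feasible for every $\Delta$, so
$$\rho\ge1-(1-\varepsilon)(\sqrt\tau-\sqrt\eta)^2.$$
The map $h\mapsto h/\sqrt{1+h^2}$ is $1$-Lipschitz. It sends $\Delta/(2\sigma)$ to $\sqrt\tau$ and $b/\sigma$ to $\sqrt\eta$. Hence $\rho\ge1-g^2/(4\sigma^2)$, which gives $D_\varepsilon(\Delta)\le\frac23g^2/\sigma^2$ and $d_\varepsilon(\Delta)<2g^2/\sigma^2$.

A policy that is good for $\mathcal E=[0,1/2)$ is also good for $\mathcal E=\{\varepsilon\}$. By Theorem 1 and Corollary 1, its coefficient is at least $\sigma^2/(2g^2)$ in some environment with $g_i=g$.

**The linear term.** Give all arms the law of Lemma 1(b), whose two explanations differ by $2b$. Some arm has $\mathbb E[T_i(n)]\le n/k$. Explain that arm by the larger mean and all the others by the smaller one. The regret is then at least $2b(1-1/k)\,n$. ∎
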